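# Black-Peg Mastermind Satisfiability is Decidable in Nearly Single-Exponential Time in the Number of Guesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $m$ Mastermind guesses and their black-peg scores, we decide whether some code fits them all in deterministic time $2^{O(m\log^4 m)}$ times a polynomial in the input size, for any number of colors. With white pegs as well and $\kappa$ colors, the same holds with $m+\kappa$ in place of $m$. The algorithm picks one vector from each of many given sets of small integer vectors so as to reach a prescribed sum. It also solves Closest String for $m$ strings over an arbitrary alphabet, lowering the dependence on $m$ from $m^{O(m^2)}$ to $2^{O(m\log^4 m)}$.

## 1 Introduction

We show that the Mastermind Satisfiability Problem (MSP) with $m$ guesses and black-peg scores can be decided with an exponent nearly linear in $m$, however long the code and however many the colors. Stuckman and Zhang [15] proved that MSP is NP-complete. It remains so with black pegs only [8] and with two colors [16]. Our result limits how much difficulty a given number of clues can carry.

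The best earlier bound known to us is $m^{O(m^2)}$. It follows from the work of Knop, Koutecký and Mnich [9] on Closest String and related problems, and from [6]. Rohwedder and Węgrzycki [14] showed that beating the quadratic exponent for *binary* strings is equivalent to beating it for bounded integer programs with $m$ rows [7], and they hypothesized that this is impossible. They list arbitrary alphabets among the more general problems for which no such equivalence is known. We beat the quadratic exponent in that generality. For bounded integer programs with a fixed number of rows, Chen, Mao and Zhang [5] recently made the exponent of the largest coefficient linear in that number. Our concern is the dependence on the number of rows itself, with arbitrarily many choices per position. An exponent $o(m\log m)$ for the Selection Problem below would give a subexponential algorithm for 3-SAT, by [10].

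Several ingredients are classical. The alternative between rounding and branching goes back to Lenstra [11]. Fourier analysis of dense subset sums appears in [1], and we use signed sums of characters as in [4]. The branching rule adapts economic cap coverings [3], and Lemma 3.2 is the familiar rounding of approximate dynamic programming [12, 13].

## 2 The Mastermind Game

A code is a tuple in $\{1,\dots,\kappa\}^\ell$. Write $n_c(x)$ for the number of occurrences of color $c$ in $x$. Logarithms are binary, and $N$ denotes the input size.

**Definition 2.1** *The black score of a guess $g$ against a code $x$ is $\#\{j\mid g_j=x_j\}$. The white score is $\sum_c\min(n_c(g),n_c(x))$ minus the black score.*

An instance of MSP lists $m$ guesses with both scores and asks whether some code produces them. In *black-peg MSP* only the black scores are given.

### 2.1 The Selection Problem

Both versions reduce to the following problem.

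**Input**: nonempty sets $S_1,\dots,S_n\subseteq\{0,\dots,\Delta\}^m$, where $\Delta\ge1$, and a vector $b\in\mathbb Z^m$.

**Output**: YES if $b=a_1+\dots+a_n$ for some $a_j\in S_j$, and NO otherwise.

**Proposition 2.1** *Black-peg MSP reduces to one Selection instance of dimension $m$. MSP reduces to at most $(m+1)^\kappa$ instances of dimension $2m+\kappa$. In both cases $\Delta=1$.*

**Proof.** Represent color $c$ at position $j$ by the $0/1$ vector that marks the guesses $g$ with $g_j=c$. The vectors of a code add up to its black scores, which proves the first claim.

For the second, cut $\{0,\dots,\ell\}$ after each number $n_c(g)$. For each color $c$, choose one of the at most $m+1$ resulting intervals $[l_c,r_c]$ to contain $n_c(x)$. Put $C_g=\{c\mid r_c\le n_c(g)\}$. The two scores of $g$ then add up to
$$\#\{j\mid x_j\in C_g\}+\sum_{c\notin C_g}n_c(g).$$
Give the vector of color $c$ another $m$ coordinates marking the guesses with $c\in C_g$, and $\kappa$ coordinates marking $c$ itself. To enforce the interval, set the target of the coordinate for $c$ to $r_c$, and add $r_c-l_c$ sets consisting of zero and the unit vector of that coordinate. □

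Here is the main result.

**Theorem 2.1** *Put $\Lambda=\log(2m\log(4n\Delta))$. The Selection Problem can be decided, and a solution found if there is one, in deterministic time*
$$2^{O(m\Lambda^2(\Lambda^2+\log\Delta))}N^{O(1)}.$$
*For $\Delta\le m^{O(1)}$ this is at most $2^{O(m\log^4m)}N^{O(1)}$.*

**Corollary 2.1** *Black-peg MSP with $m$ guesses, and Closest String with $m$ strings, can be solved over any alphabet in time $2^{O(m\log^4m)}N^{O(1)}$. MSP with $\kappa$ colors can be solved in time $2^{O((m+\kappa)\log^4(m+\kappa))}N^{O(1)}$.*

**Proof.** Only Closest String needs comment. It asks for a code within Hamming distance $r\le\ell$ of each given string. Use the black-peg sets with target $(\ell,\dots,\ell)$, and add $r$ copies of $\{0,e\}$ for each unit vector $e$. □

*Remark.* Two-element sets encode integer programs with binary variables. By [14, Theorem 2], this special case of Theorem 2.1 refutes the hypothesis mentioned above.

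## 3 The Algorithm

The algorithm explores a tree of states. A state puts prices on the vectors, deletes the expensive ones, and records approximate congruences obeyed by the rest. These data define a convex body of dimension nearly $m$ when $\Delta$ is small. If a solution lies well inside the body, we find a certificate that a solution exists. Otherwise we branch over thin caps of the body, and the volume lost pays for the number of branches.

### 3.1 Notation and Tools

A *fractional selection* $x$ assigns a probability distribution $x_j=(x_{ja})_a$ to each position $j$. It is a *selection* if all its entries are integers, and we then identify $x_j$ with the chosen vector. For a function $f(j,a)$ and a set $I$ of positions, put $f_I(x)=\sum_{j\in I}\sum_a x_{ja}f(j,a)$. We omit $I$ when it contains all positions. Let $\sigma(j,a)=a$, so that a solution is a selection with $\sigma(x)=b$. The *oscillation* of a real function on a set is its maximum minus its minimum.

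**Lemma 3.1** *Given a fractional selection $x$ from finitely many finite sets and $r$ real functions, there is a selection at which each function differs from its value at $x$ by at most $r$ times its largest oscillation on one set.*

**Proof.** Take a vertex of the polytope of fractional selections with the same $r$ values. Its number of nonzero entries exceeds the number of sets by at most $r$, so it is integral on all but $r$ sets. Choose arbitrarily on those. □

**Lemma 3.2** *Suppose each element of $n$ finite sets carries $m+1$ nonnegative integers and $r$ rationals, and let $T\ge1\ge\eta>0$. Call a selection small if its integer totals are at most $T_0$ and, in each rational coordinate, its absolute values add up to at most $T$. In time $(T_0+1)^{O(m)}(2T\eta^{-1}\log 2n)^{O(r)}$ times a polynomial, one can list selections so that every small selection has the same integer totals as some listed one, and the same rational totals up to $\eta$.*

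**Proof.** Split each rational coordinate into its positive and negative parts, and round these down to multiples of $\eta/(8n)$. Merge the sets along a balanced binary tree with $H=\lceil\log 2n\rceil$ levels, and put $\xi=\eta/(16TH)$.

At each node, discard partial selections with an integer total above $T_0$ or a rounded total above $2T$. Classify the others by their integer totals and by $\lfloor\log_{1+\xi}\rfloor$ of each rounded total, treating zero separately. Keep one from each class.

By induction, every small selection has a representative at the root with the same integer totals, and with rounded totals within a factor $(1+\xi)^H\le1+\eta/(8T)$. Each of the two parts of a coordinate therefore has error at most $3\eta/8$. Counting classes gives the time bound. □

We also use barycentric spanners [2]. Given a linear optimization oracle for a polytope $Z$, one can find in polynomial time a basis of its linear span, consisting of points of $Z$, in which all points of $Z$ have coordinates in $[-2,2]$.

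Let $\mu=\max(\mu_0,\lceil m\log(2n\Delta)\rceil^2)$, where $\mu_0$ is a large absolute constant integer. Put
$$R=\lceil\log\mu\rceil,\quad \delta=\mu^{-12},\quad \varepsilon=\mu^{-7R-4},\quad h=\mu^{29}/\varepsilon,\quad B=\mu^3h,$$
$$\alpha=\mu^2B,\quad W=\mu^{15}B,\quad q=B\Delta,\quad D=\lfloor m\log q\rfloor.$$
Then $\log W=O(\log^2\mu)$, and
$$(m+D)\log W=O(\sqrt\mu\log^4\mu)=o(\mu).\tag{1}$$
All numerical estimates below use (1) and the size of $\mu_0$.

Let $\Gamma=(q^{-1}\mathbb Z/\mathbb Z)^m$, and write $\|t\|$ for the distance from $t$ to the nearest integer. A *signed sum* has coefficients in $\{0,1,-1\}$. Since $2^{D+1}>\#\Gamma$, any $D+1$ elements have two equal subset sums. Hence:

(∗) *In a sequence of $D+1$ elements of $\Gamma$,* some term is a signed sum of later terms, and some term is a signed sum of earlier terms.

### 3.2 States

Let $L_j\subseteq S_j$ be a nonempty list. Call $\theta\in\Gamma$ *smooth at $j$* if $\|\theta\cdot(a-a')\|\le\delta$ for all $a,a'\in L_j$. It then has a *lift* at $j$: a function $f(j,\cdot):L_j\to[-1,1]$ of oscillation at most $\delta$ with $f(j,a)\equiv\theta\cdot a\pmod1$.

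Lifts are additive up to constants. Suppose a smooth $\theta$ is a signed sum of at most $D$ smooth elements. The difference between its lift and the signed sum of their lifts is integer valued and has oscillation below $1$, so it is constant on $L_j$.

**Definition 3.1** *A state consists of*

1. *nonempty lists $L_j\subseteq S_j$, with prices $c(j,a)\in[0,1)\cap n^{-1}\mathbb Z$;*
2. *a set $F$ of frozen positions, whose lists are singletons;*
3. *elements $\theta_1,\dots,\theta_k\in\Gamma$, none a signed sum of earlier ones, which are smooth at every position and have fixed lifts $f_1,\dots,f_k$.*

By (∗), $k\le D$. The initial state has $L_j=S_j$, zero prices, $F=\emptyset$ and $k=0$.

Let $Q$ be the polytope of fractional selections from the lists with
$$c(x)\le B,\qquad \|\sigma(x)-b\|_\infty\le B\Delta.$$
Define $Q_{1/2}$ in the same way with $B/2$ in place of $B$. Changing a point of $Q_{1/2}$ at no more than $B/2$ positions leaves it in $Q$. Put $d=m+k$ and
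$$\Phi(j,a)=\big(a/\Delta,\ f_1(j,a)/\delta,\dots,f_k(j,a)/\delta\big),\qquad K=\Phi(Q)+[-1,1]^d.$$
Every coordinate of $\Phi$ has oscillation at most $1$ on each list.

A state is *prepared* as follows.

(P1) If $Q_{1/2}$ is empty, discard the state.

(P2) Build $2h$ *batches* of *switches* one after another. A switch is a position $j$ with two distinct vectors $a,\bar a\in L_j$, and its *phase* under $\theta$ is $\|\theta\cdot(a-\bar a)\|$. No position is used twice. To build a batch, repeat the following while possible. Find a $\theta$ that is not smooth at some unused position, but gives every switch of the current batch phase at most $\delta/\mu$. Add a switch at that position whose phase under $\theta$ exceeds $\delta$.

(P3) Let $U$ be the set of used positions, and let $\Theta$ consist of the $\theta$ that are smooth at all positions outside $U$. For $\theta\in\Theta$, let $g_\theta$ be a lift outside $U$ and zero on $U$. Call $\theta$ *narrow* if $g_\theta$ has oscillation at most $\alpha$ on $Q$. If some narrow $\theta$ is not a signed sum of $\theta_1,\dots,\theta_k$, shrink each list in $U$ to a singleton, add $U$ to $F$, append $\theta$ with its lifts, and restart at (P1).

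A batch has at most $D$ switches. Otherwise, by (∗), one of its first $D+1$ elements $\theta$ is a signed sum of later ones, so its own switch has phase at most $D\delta/\mu\le\delta$. The stopping rule in (P2) gives:
$$\text{if }\theta\notin\Theta,\text{ every batch has a switch of phase greater than }\delta/\mu.\tag{2}$$

Positions are frozen only when $k$ increases, so
$$\#U\le2hD\le B/4,\qquad h+\#F\le h+2hD^2\le B/4.\tag{3}$$

Throughout the algorithm, lists only shrink and prices only rise, so $Q$ only shrinks. Each $f_l$ therefore has oscillation at most $\alpha$ on $Q$, and $K$ lies in a cube of side $W$. It follows that preparation never increases the potential
$$\Psi=W^{D-k}\operatorname{vol}K.$$

We next choose a *center* $p$ for a prepared state. It is the average of the following points of $Q$.

(C1) A point $x^0\in Q_{1/2}$, and the point $x^U$ obtained from it by putting mass $1/2$ on each vector of every switch.

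(C2) Pairs $w^i,\bar w^i$ such that every $\theta\in\Theta$ that is not narrow satisfies
$$|g_\theta(w^i)-g_\theta(\bar w^i)|>\alpha/\mu\quad\text{for some }i.\tag{4}$$
While some such $\theta$ violates (4), add a pair attaining the oscillation of $g_\theta$ on $Q$. By (∗) and the additivity of lifts, this stops after at most $D$ pairs, just as for batches.

(C3) Points $x^1,\dots,x^e$, with $e\le d$, found as follows. Put $v(j,a)=\Phi(j,a)-\Phi_{\{j\}}(x^0)$ and
$$Z=\Big\{\sum_{j,a}s_{ja}v(j,a)\ \Big|\ |s|\le x\text{ entrywise for some }x\in Q\Big\}.$$
Compute a barycentric spanner $\zeta^1,\dots,\zeta^e$ of $Z$, and let $s^i,x^i$ witness $\zeta^i\in Z$.

Each $v(j,a)$ belongs to $Z$, because $x^0$ may be changed at one position. Its coordinates $v_i(j,a)$ in the spanner basis satisfy
$$|v_i(j,a)|\le2,\qquad \sum_{j,a}x_{ja}|v_i(j,a)|\le2\quad(x\in Q).\tag{5}$$
For the second inequality take $s_{ja}=x_{ja}\operatorname{sign}v_i(j,a)$.

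There are at most $\mu$ points in (C1)–(C3). Thus $p\in Q$, and $\mu p$ is entrywise at least their sum.

### 3.3 Certificates

Fix a prepared state.

**Definition 3.2** *A certificate consists of a set $J\supseteq F$ with $\#(J\setminus F)\le h$, vectors $a_j\in S_j$ for $j\in J$, and a fractional selection $z\ge\varepsilon p/2$ from the lists on the complement $I$ of $J$. With $t=b-\sum_{j\in J}a_j$, it must satisfy*
$$\|\Phi_I(z)-y\|_\infty\le\mu$$
*for some $y=(t/\Delta,y_1/\delta,\dots,y_k/\delta)$ with $y_l\equiv\theta_l\cdot t\pmod1$.*

**Lemma 3.3** *If a certificate exists, the instance has a solution.*

**Proof.** We show that some selection on $I$ has sum $t$. We first round $z$ while retaining many independent binary choices, and then make those choices at random.

(*Rounding*). Put $\beta=\varepsilon/(2\mu)$. On $I$ we have
$$z\ge\beta\Big(x^U+\sum_i(w^i+\bar w^i)\Big).\tag{6}$$
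Call a batch *intact* if it avoids $J$. As $U\cap F=\emptyset$, at least $h$ batches are intact.

For each pair $i$ from (C2) and each $s\in\{0,\dots,\mu-1\}$, create $\mu^4$ initially empty *groups* $G$ of index $i$ and weight $\lambda_G=2^{-s}/(4\alpha)$. The weights of one index add up to at most $\beta$, and there are at most $D\mu^5$ groups.

Treat each intact batch as one unit, and each remaining position of $I$ as a unit of its own. The following random rule gives every $j\in I$ a pair $(a_j,\bar a_j)$ from $L_j$.

- An intact batch is *opened* with probability $\beta$, and its positions then receive their switches.
- A position $j\in I\setminus U$ joins at most one group. It joins a group $G$ of index $i$ with probability $\lambda_G$, and its pair is then drawn from $w^i_j\times\bar w^i_j$.
- In all other cases $a_j=\bar a_j$. This vector is drawn so that the overall expectation of $\bar z_j=(\mathbf 1_{a_j}+\mathbf 1_{\bar a_j})/2$ is $z_j$, which is possible by (6).

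The rule is a fractional selection from the sets of outcomes of the units. For a group $G$ and $\theta\in\Theta$, put
$$u_G=\sum_{j\in G}(a_j-\bar a_j),\qquad E_G(\theta)=\sum_{j\in G}\big(g_\theta(j,a_j)-g_\theta(j,\bar a_j)\big).$$
By (∗), there is a set $\Theta_0\subseteq\Theta$ of size at most $D$ whose signed sums include all of $\Theta$. Apply Lemma 3.1 to $\Phi_I(\bar z)$, the number of open batches, all $u_G$, and all $E_G(\theta)$ with $\theta\in\Theta_0$. These are at most $\mu^7$ real functions, and a unit has at most $\mu$ positions. We obtain an outcome with the following properties.

(a) $\|\Phi_I(\bar z)-y\|_\infty\le2\mu^8$.

(b) At least $\beta h-\mu^7\ge\mu^{27}$ batches are open.

(c) $\|u_G\|_\infty\le3\mu^7\Delta$ for every $G$.

(d) $\big|E_G(\theta)-\lambda_G\big(g_\theta(w^i)-g_\theta(\bar w^i)\big)\big|\le\mu^{-3}$ for every $G$ of index $i$ and every $\theta\in\Theta$.

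For (c), the expectation of $u_G$ has norm at most $\lambda_G(2B+\#J+\#U)\Delta\le\Delta$. For (d), the rounding error is at most $2\mu^7\delta$ on $\Theta_0$, and so at most $2\mu^8\delta$ on $\Theta$ by additivity. Omitting the positions of $J$ contributes at most $\lambda_G\delta\,\#J\le\delta$.

(*Random choice*). Toss an independent fair coin for each switch of an open batch and for each group. The coin chooses either all the $a_j$ or all the $\bar a_j$ on its positions. Let $X$ be the sum of the resulting selection on $I$. By (a), (c) and (3),
$$\|X-t\|_\infty\le(2\mu^8+3\mu^{13}+\#U)\Delta<q.$$
Consequently
$$\#\Gamma\cdot\Pr[X=t]=\sum_{\theta\in\Gamma}\chi(\theta),\qquad \chi(\theta)=\mathbb E\exp\big(2\pi\mathrm i\,\theta\cdot(X-t)\big).$$
Let $u$ run over the difference vectors of the coins. Then
$$|\chi(\theta)|=\prod_u|\cos(\pi\theta\cdot u)|\le\exp\Big(-\sum_u\|\theta\cdot u\|^2\Big).$$
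There are three cases.

If $\theta\notin\Theta$, then (2) and (b) give $\sum_u\|\theta\cdot u\|^2\ge\mu^{27}(\delta/\mu)^2=\mu$.

If $\theta\in\Theta$ is not narrow, take $i$ as in (4). The difference there is at most $n\le2^{\sqrt\mu}$. Multiplying it by one of the available weights therefore gives a number in $[1/(4\mu),1/(2\mu)]$. Since $E_G(\theta)\equiv\theta\cdot u_G$, property (d) gives $\mu^4$ groups with $\|\theta\cdot u_G\|\ge1/(5\mu)$. The sum of squares is again at least $\mu$.

If $\theta$ is narrow, it is a signed sum of $\theta_1,\dots,\theta_k$, because the state is prepared. Let $f$ be the same signed sum of $f_1,\dots,f_k$, and let $E_u$ be the change of $f$ between the two outcomes of a coin. Then
$$\chi(\theta)=\exp\big(2\pi\mathrm i\,(f_I(\bar z)-\theta\cdot t)\big)\prod_u\cos(\pi E_u).$$
For a switch, $|E_u|\le k\delta<1/2$. For a group, additivity and (d) give $|E_u|=|E_G(\theta)|\le1/4+\mu^{-3}<1/2$. So every cosine is positive. By (a), $\|f_I(\bar z)-\theta\cdot t\|\le2k\mu^8\delta<1/4$. Hence $\chi(\theta)$ has positive real part.

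The element $0$ is narrow and contributes $1$. Thus $\#\Gamma\cdot\Pr[X=t]\ge1-\#\Gamma\exp(-\mu)>0$. □

Now fix a solution $x^*$. Its *load* in a state is $\sum_{j\notin F}c(j,x^*_j)$, where a vector missing from its list counts as $1$. Put
$$I^*=\{j\notin F\mid x^*_j\in L_j\},$$
and let $J^*$ be the complement. A *completion* is a selection from the lists that agrees with $x^*$ on $I^*$.

Suppose the load is at most $h$. Then $\#(J^*\setminus F)\le h$. A completion has price at most $h+\#F$ and differs from $x^*$ in at most $h+\#F$ positions. By (3),
$$\text{every completion lies in }Q_{1/2}.\tag{7}$$
In a prepared state, call $x^*$ *deep* if
$$\Phi_{I^*}(x^*)\in(1-\varepsilon)\Phi_{I^*}(Q)+\varepsilon\Phi_{I^*}(p)+[-1,1]^d.\tag{8}$$

**Lemma 3.4** *There is a search, running in time $W^{O(m+D)}N^{O(1)}$, that finds a certificate whenever some solution of load at most $h$ is deep.*

**Proof.** Put $\tilde p=(1-\varepsilon)x^0+\varepsilon p$. Give each position two kinds of choices.

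- An *inside* choice is a vector $a\in L_j$, allowed only if $j\notin F$. It carries the rationals $v_1(j,a),\dots,v_e(j,a)$.
- An *outside* choice is a vector $a\in S_j$. It carries the integers $(a,1)$ and, in $d$ further coordinates, the rationals $\Phi_{\{j\}}(\tilde p)$.

Unspecified coordinates are zero. Apply Lemma 3.2 with $T_0=q$, $T=B/\delta$ and $\eta=1/(\mu B)$.

The outside choices of a listed selection determine $J$ and $t$. If $\#(J\setminus F)\le h$, try all $y$ as in Definition 3.2 with $|y_l-f_l(x^0)|\le2\alpha$, and look for $z$ by linear programming. This takes the stated time.

Suppose $x^*$ has load at most $h$ and $w\in Q$ witnesses (8). Round $w$ on $I^*$ by Lemma 3.1, using the functions $\Phi$ and $|v_i|$. The resulting selection $x'$ changes $\Phi_{I^*}$ by at most $2d$ per coordinate. By (5), its total of each $|v_i|$ is at most $2+4d$. Hence the inside choices $x'$ on $I^*$, with the outside choices $x^*$ on $J^*$, form a small selection.

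Let its listed representative have inside choices $x''$ on $I$, and outside set $J$. Then $\#J=\#J^*$ and $t=\sigma_{I^*}(x^*)$. The point $y=\Phi_{I^*}(x^*)$ is among those tried, by (7) and $\#J^*\le\alpha$.

Let $\eta_i$ be the total of $v_i$ over $x'$ minus its total over $x''$, so $|\eta_i|\le\eta$. We correct these errors using the arrays
$$\tau^i_j=\sum_a s^i_{ja}(\mathbf 1_a-x^0_j).$$
Each $\tau^i_j$ sums to zero. Moreover $|\tau^i|\le x^i+x^0\le\mu p$, $\Phi(\tau^i)=\zeta^i$, and $\|\Phi_{\{j\}}(\tau^i)\|_\infty\le1$. On $I$ put
$$z=(1-\varepsilon)\Big(x''+\sum_i\eta_i\tau^i\Big)+\varepsilon p.$$
Since $d\eta\mu\le\varepsilon/2$, this is a fractional selection with $z\ge\varepsilon p/2$.

Finally,
$$\Phi_I\big((1-\varepsilon)x''+\varepsilon p\big)=(1-\varepsilon)\sum_{j\in I}v(j,x''_j)+\Phi(\tilde p)-\Phi_J(\tilde p),$$
and the same identity holds for $x',I^*,J^*$. The last terms of the two identities differ by at most $\eta$. The correction cancels the difference of the first terms, except for an error of at most $d\eta\,\#J\le1$ from restricting the $\tau^i$ to $I$. Together with the rounding error and the cube in (8), this gives
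$$\|\Phi_I(z)-y\|_\infty\le\eta+1+2d+1\le\mu.\qquad\square$$

### 3.4 Branching

For $\varphi\in\mathbb R^d\setminus\{0\}$, let $\omega(\varphi)$ be the oscillation of $y\mapsto\varphi\cdot y$ on $K$. For $0<\rho\le1$, define the *cap*
$$C(\varphi,\rho)=\{y\in K\mid \max_K\varphi-\varphi\cdot y\le\rho\,\omega(\varphi)\}.$$
Shrinking $K$ by the factor $\rho$ toward a maximizer of $\varphi$ gives a subset of the cap. Shrinking it by $1-\rho$ toward a minimizer gives a set that misses the interior of the cap. Therefore
$$\rho^d\le\frac{\operatorname{vol}C(\varphi,\rho)}{\operatorname{vol}K}\le1-(1-\rho)^d\le d\rho.\tag{9}$$
Put $\rho_i=2\varepsilon\mu^{7i}$ for $0\le i\le R$. Let $\mathcal N$ be the set of nonzero integer vectors $\varphi$ with $\|\varphi\|_\infty\le W^2$.

Losing a factor exponential in $d$ at each branching would restore the quadratic exponent. The next lemma avoids this loss by choosing the thickness of each cap separately.

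**Lemma 3.5** *In time $W^{O(d)}N^{O(1)}$ one can find a family $\mathcal F$ of pairs $(\varphi,i)$, with $\varphi\in\mathcal N$ and $i<R$, such that*

1. *every cap $C(\varphi',\rho_0)$ with $\varphi'\in\mathcal N$ lies in $C(\varphi,\mu^2\rho_i)$ for some $(\varphi,i)\in\mathcal F$;*
2. $\sum_{(\varphi,i)\in\mathcal F}\big(\operatorname{vol}C(\varphi,\rho_{i+1})\big)^3\le(\operatorname{vol}K)^3$.

**Proof.** Write $V_i(\varphi)=\operatorname{vol}C(\varphi,\rho_i)/\operatorname{vol}K$. By (9) and (1),
$$2^{-\mu}\le V_i(\varphi)\le\mu^{-3}.$$
The body $K$ and all these caps contain cubes of side $4\varepsilon$. Counting their points in a grid of mesh $\varepsilon/\mu$ gives their volumes within factors $(1\pm1/\mu)^d$. Membership is a linear program. We thus get estimates $\tilde V_i(\varphi)$ correct within a factor $2$.

For each $\varphi$, some $i<R$ satisfies $\tilde V_{i+1}^2\le\tilde V_i$. Otherwise $\tilde V_0<\tilde V_R^{\,2^R}\le4^{-\mu}$, which is impossible. Assign one such index to $\varphi$. It satisfies $V_{i+1}(\varphi)^2\le8V_i(\varphi)$.

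For each $i$, scan the vectors of index $i$. Keep $(\varphi,i)$ unless $C(\varphi,\rho_i)\subseteq C(\varphi',\mu^2\rho_i)$ for a pair $(\varphi',i)$ kept earlier. This is tested by linear programming, and it ensures the first claim.

Define the *core* of $C=C(\varphi,\rho_i)$ by shrinking $C$ toward its centroid by the factor $d/(d+1)$. The core has at least a third of the volume of $C$. Recall the classical fact that, for every $x\in C$, the centroid equals $(x+dx')/(d+1)$ for some $x'\in C$. Hence each point $y$ of the core is a convex combination of points of $C$ in which any prescribed $x\in C$ has weight at least $(d+1)^{-2}$. It follows that
$$\max_K\varphi'-\varphi'\cdot x\le(d+1)^2\big(\max_K\varphi'-\varphi'\cdot y\big)$$
for every $\varphi'$. If the core meets $C(\varphi',\rho_i)$, then $C\subseteq C(\varphi',\mu^2\rho_i)$.

So the kept caps of index $i$ have disjoint cores, and their values $V_i$ add up to at most $3$. Therefore
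$$\sum_{\mathcal F}V_{i+1}^3\le8\mu^{-3}\sum_{\mathcal F}V_i\le24R\mu^{-3}\le1.\qquad\square$$

**Lemma 3.6** *From a prepared state one can compute child states in time $W^{O(d)}N^{O(1)}$, by raising prices and shrinking lists, such that*

1. *each child has potential at most $\Psi/2$, and the cubes of their potentials add up to at most $\Psi^3$;*
2. *if a solution has load at most $h$ and is not deep, then in some child its load has grown by at most $h/\mu$.*

**Proof.** Create a child for each $(\varphi,i)\in\mathcal F$ for which $C(\varphi,\mu^2\rho_i)$ meets $\Phi(Q_{1/2})$. Put $\gamma=\mu^2\rho_i\,\omega(\varphi)$.

By linear programming duality there are $\xi\ge0$, $\nu\in\mathbb R^m$ and reduced costs $r(j,a)\ge0$, vanishing somewhere on each list, such that every fractional selection $x$ from the lists satisfies
$$\max_Q\varphi\cdot\Phi-\varphi\cdot\Phi(x)=r(x)+\Big[\xi(B-c(x))+B\Delta\|\nu\|_1-\nu\cdot(\sigma(x)-b)\Big].\tag{10}$$
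To form the child, add $hr(j,a)/(\mu\gamma)$, rounded down to a multiple of $1/n$, to each price. Delete the vectors whose price reaches $1$. No list becomes empty.

(*Potential*). Put $Y=\xi B+B\Delta\|\nu\|_1$. The bracket in (10) lies in $[0,2Y]$ on $Q$ and is at least $Y/2$ on $Q_{1/2}$. Also $\max_K\varphi=\max_Q\varphi\cdot\Phi+\|\varphi\|_1$. The condition for creating the child therefore gives $\|\varphi\|_1\le\gamma$ and $Y\le2\gamma$.

A point $x$ of the child's polytope lies in $Q$ and has $hr(x)/(\mu\gamma)\le B+1$, so $r(x)\le2\mu^4\gamma$. Thus every point $y$ of the child's body satisfies
$$\max_K\varphi-\varphi\cdot y\le2\|\varphi\|_1+2\mu^4\gamma+2Y\le\mu^5\gamma.$$
That body lies in $C(\varphi,\rho_{i+1})$. The first claim follows from (9) and Lemma 3.5.

(*Load*). Suppose $x^*$ has load at most $h$ and (8) fails. Separation gives a vector $\psi\ne0$ with
$$\psi\cdot\Phi_{I^*}(x^*)>(1-\varepsilon)\max_Q\psi\cdot\Phi_{I^*}+\varepsilon\,\psi\cdot\Phi_{I^*}(p)+\|\psi\|_1.$$
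Let $\tilde x$ be the completion that maximizes $\psi\cdot\Phi(j,a)$ at every $j\in J^*$. Adding these positions gives
$$\psi\cdot\Phi(\tilde x)>(1-\varepsilon)\max_Q\psi\cdot\Phi+\varepsilon\,\psi\cdot\Phi(p)+\|\psi\|_1.$$
As $p\in Q$, this implies $\Phi(\tilde x)\in C(\psi,\varepsilon)$.

Scale $\psi$ so that $\|\psi\|_\infty=W^2$. Then $\omega(\psi)\ge2W^2$. Rounding $\psi$ to a vector $\varphi'\in\mathcal N$ changes its value on a difference of two points of $K$ by at most $dW\le\varepsilon\,\omega(\psi)/4$. Hence $\Phi(\tilde x)\in C(\varphi',\rho_0)$.

By Lemma 3.5, $\Phi(\tilde x)\in C(\varphi,\mu^2\rho_i)$ for some $(\varphi,i)\in\mathcal F$. By (7) this pair has a child, and by (10) we have $r(\tilde x)\le\gamma$. Since $\tilde x$ agrees with $x^*$ on $I^*$, the prices of $x^*$ rise by at most $h/\mu$ in total. A newly deleted vector counts as $1$, which is no more than its raised price. □

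*Remark.* With two-element sets, deleting a vector leaves no choice at its position. With larger sets, a solution may use deleted vectors at unknown positions where the lists still offer a choice, so $Q$ overstates the freedom available around that solution. The completion $\tilde x$ and the outside choices of Lemma 3.4 deal with this difficulty.

### 3.5 Proof of Theorem 2.1

Starting from the initial state, prepare each state and run the search of Lemma 3.4. Answer YES if a certificate is found. Otherwise continue with all the children from Lemma 3.6. Answer NO if the tree is exhausted.

The initial potential is at most $W^{m+D}$, and a state with $Q\ne\emptyset$ has potential at least $1$. By Lemma 3.6, each level has at most $W^{3(m+D)}$ such states. The depth is at most $(m+D)\log W+1\le\mu$.

We check that the answer is YES if and only if there is a solution.

(*If*). A solution $x^*$ starts with load $0$. Preparation does not increase its load. By (7), preparation does not discard a state in which that load is at most $h$. As long as $x^*$ is not deep, follow the child provided by Lemma 3.6. At depth $s\le\mu$ the load is at most $sh/\mu\le h$. The path cannot continue forever, so $x^*$ is deep in some state on it. Lemma 3.4 then finds a certificate.

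(*Only If*). This is Lemma 3.3.

For the running time, preparation and the choice of $p$ need only enumeration of $\Gamma$, of signed sums and of switches, together with linear programming. Prices are multiples of $1/n$ and lifts are multiples of $1/q$, so bit lengths stay polynomial along the tree. Each state therefore takes time $W^{O(m+D)}N^{O(1)}$, and the whole tree obeys a bound of the same form. Since $\log W=O(\Lambda^2)$ and $D=O(m(\Lambda^2+\log\Delta))$, this is the claimed bound. To find a solution, shrink the sets to singletons one at a time, using at most $\sum_j\#S_j$ decision calls.

Finally, let $\Delta\le m^{O(1)}$. If $\log n\le m^2$, then $\Lambda=O(\log 2m)$. Otherwise the exponent is $O(\sqrt{\log n}\,(\log\log 4n)^4)=O(\log n)$. In both cases the time is at most $2^{O(m\log^4m)}N^{O(1)}$. □

## 4 Unique Solutions

Stuckman and Zhang [15] single out the puzzles that have exactly one solution, and reduce their recognition to satisfiability by adding a guess. Viglietta [16] showed that finding a second solution is NP-hard even when a first is supplied. The bounds of Corollary 2.1 extend to this question and to enumeration.

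**Corollary 4.1** *The solutions of a black-peg MSP instance with $m$ guesses can be listed with delay $2^{O(m\log^4m)}N^{O(1)}$, and uniqueness can be decided within the same time. For MSP with both scores and $\kappa$ colors, the same holds with $m+\kappa$ in place of $m$.*

**Proof.** In Proposition 2.1, fixing the color of a position replaces its set by a singleton. Theorem 2.1 therefore decides whether a given prefix extends to a solution. In the black-peg case, all colors that no guess uses at a position give the same vector, so one test serves for them all.

Search the tree of prefixes depth first, entering only those that extend to a solution. Between successive outputs this takes $O(\ell m)$ tests in the black-peg case and $O(\ell\kappa)$ tests otherwise. Stopping at the second output decides uniqueness. □
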